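# Estimation of jump discontinuities from few weighted sums: the limits of the generalized reflection approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized reflection estimator of Xie (2018) divides one weighted sum of the outcomes by a density estimate. Local linear estimation of the same jump uses four such sums. We study what can be achieved with $N$ sums. The weight functions are arbitrary, provided they are nonrandom and do not depend on the regressor density. The sums may be combined in any way with the regressors and with the true density. The errors are Gaussian, the regression has Hölder smoothness $\beta$ on each side of the cutoff, and the density is bounded away from zero and has smoothness $\gamma\ge0$ across it. With one regressor, the smallest worst-case mean squared error has exact order $n^{-2\alpha/(2\alpha+1)}$, where $\alpha=\min\{\beta,\gamma+\lfloor N/2\rfloor\}$. Hence no choice of kernel, extension, nonrandom bandwidth or denominator gives the reflection estimator the local linear rate when $\gamma<2$. With $d$ regressors, we find the least $N$ that permits the optimal nonparametric rate. When the density is only continuous, this is exactly the number of sums used by local polynomial regression. In that case we also find the best rate exponent for every $N\ge2$. It solves a lattice point problem, and its optimality follows from the semicontinuity of complex singularity exponents.

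**Keywords:** regression discontinuity designs; Hestenes' extension; minimax lower bounds; local polynomials; log canonical threshold.

**JEL codes:** C13, C14. **AMS codes:** 62G08, 62C20.

## 1 Introduction

In a regression discontinuity (RD) design, a treatment effect is identified by the jump of a regression at a known cutoff (Hahn et al., 2001). The usual estimator fits a local linear (LL) regression on each side, because the Nadaraya-Watson (NW) estimator has a large bias at a boundary. Building on Mynbaev and Martins-Filho (2019), Xie (2018) proposed keeping the ratio form of the NW estimator and removing this bias with the extension of Hestenes (1941); see also Martins-Filho et al. (2022). Xie's estimator of the jump at zero is

$$
\hat J_H=\frac{1}{\hat f(0)}\sum_{i=1}^n\frac{\operatorname{sgn}(X_i)}{nh}\left[K\!\left(\frac{X_i}{h}\right)+\sum_{j=1}^{s+1}\frac{k_j}{w_j}K\!\left(\frac{X_i}{w_jh}\right)\right]Y_i, \tag{1}
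$$

where $\hat f$ estimates the regressor density $f$, $w_j>0$, and $\sum_j(-w_j)^lk_j=1$ for $l=0,\dots,s$. Xie obtains the bias and variance orders of the LL estimator, assuming that $f$ has four bounded derivatives across the cutoff. The LL estimator needs no derivatives of $f$. Since (1) leaves a wide choice of kernels and extensions, it is natural to ask whether some choice, or some related estimator, closes this gap.

Existing optimality theory does not answer the question. Stone (1980) and Porter (2003) give optimal rates over all estimators. Cheng et al. (1997), Gao (2018) and Armstrong and Kolesár (2020) study efficiency among linear estimators whose weights may adapt to the design. The closest results concern particular ratio estimators. Fan (1992) shows that the NW estimator has zero minimax efficiency when the slope of the regression is unrestricted. Comte and Marie (2021) bound the risk of a quotient estimator by the risks of its numerator and denominator. Yang et al. (2017) show that a growing number of random projections preserves the optimal rate of kernel ridge regression. We know of no earlier lower bound for this problem that covers all estimators built from a given number of weighted sums.

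In this paper we prove such bounds and show that they are attained. The relevant feature of (1) is that the outcomes enter through a single sum $\sum_i\phi(X_i)Y_i$. We allow $N$ sums with arbitrary nonrandom weight functions that do not depend on $f$. In the Gaussian model of Section 2, with regression smoothness $\beta$ and density smoothness $\gamma$, we obtain three results.

1. With one regressor, the best rate corresponds to smoothness $\min\{\beta,\gamma+\lfloor N/2\rfloor\}$. Two sums thus replace exactly one derivative of the density.
2. With $d$ regressors and $\beta>\gamma$, the optimal nonparametric rate is attainable if and only if $N\ge2\binom{\lceil\beta-\gamma\rceil-1+d}{d}$. Fewer sums cost a power of $n$.
3. With $d$ regressors, $\gamma=0$ and $N\ge2$, the best worst-case mean squared error (MSE) is $n^{-2/(2+\nu)+o(1)}$, where $\nu$ solves the lattice point problem (8).

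The lower bounds start, as in the theory of Gelfand widths (Pinkus, 1985), from a regression that the sums do not detect. We then alter its jump and choose the density so that the alteration is also undetected. For the third result we use the degeneration to monomials by which de Fernex et al. (2004) compare the colength of an ideal with its log canonical threshold. Such thresholds appear in a different statistical role in Watanabe (2009).

Section 2 defines the estimators and treats one regressor. Section 3 treats several regressors, and Section 4 concludes. Three supporting lemmas are proved in the Appendix.

## 2 Estimators based on $N$ weighted sums

Let $\lambda$ be the uniform probability measure on $\mathcal X=[-1,1]^d$, and let $\|\cdot\|_2$ be the norm of $L^2(\lambda)$. The first coordinate is the running variable. For $s>0$, let $\|g\|_{C^s}$ be the largest supremum norm on $\mathcal X$ of the derivatives of $g$ of order at most $\ell=\lceil s\rceil-1$, plus the largest $(s-\ell)$-Hölder constant of those of order $\ell$. For continuous $g$, put $\|g\|_{C^0}=\sup|g|$. Fix $\beta>0$ and $\gamma\ge0$.

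**Assumption 1.** *The pairs $(Y_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)$, where $Y=m(X)+\xi$ and $\xi\sim N(0,1)$ is independent of $X$. The regression is $m=m^+1_{\{x_1\ge0\}}+m^-1_{\{x_1<0\}}$, with $\|m^\pm\|_{C^\beta}\le1$. The density $f$ of $X$ with respect to $\lambda$ satisfies $\|f-1\|_{C^\gamma}\le1/2$.*

We identify $m$ with the pair $(m^+,m^-)$. The parameter of interest is $J(m)=m^+(0)-m^-(0)$.

For $N\ge1$, an *$N$-sum estimator* has the form

$$
\hat J=\Psi\Big(\sum_{i=1}^n\phi(X_i)Y_i,\;X_1,\dots,X_n,\;f\Big), \tag{2}
$$

where $\phi:\mathcal X\to\mathbb R^N$ is any Borel function and $\Psi$ is measurable for each $f$. Both may depend on $n,\beta,\gamma$, but $\phi$ depends neither on $f$ nor on the data. Define

$$
R_n(N)=\inf_{\phi,\Psi}\ \sup_{m,f}\ E\big(\hat J-J(m)\big)^2,
$$

where the supremum is over the pairs allowed by Assumption 1. Including $f$ in (2) makes the lower bounds apply to infeasible estimators. The estimators we construct do not use it.

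Below, $c$ and $C$ are positive constants that do not depend on $n,\phi,m$ or $f$. Statements about rates hold for all large $n$.

### 2.1 Attainable rates

Take bandwidths $h\in(0,1]^d$, put $\bar h=h_1\cdots h_d$, and read $x/h$ and $hy$ coordinatewise. Let $\Lambda\subset\Lambda'$ be finite sets of multi-indices with $0\in\Lambda$. For $a\in\Lambda$, let $L_a$ vanish off $[0,1]^d$ and equal there the linear combination of $\{y^b:b\in\Lambda'\}$ that satisfies

$$
\int L_a(y)y^b\,dy=1_{\{a=b\}},\qquad b\in\Lambda'. \tag{3}
$$

For $a,b\in\Lambda$, define

$$
T_a=\frac{2^d}{n\bar h}\sum_iL_a(X_i/h)Y_i,\qquad \hat M_{ab}=\frac{2^d}{n\bar h}\sum_iL_a(X_i/h)(X_i/h)^b. \tag{4}
$$

Let $\hat m^+$ be the entry of $\hat M^{-1}T$ indexed by $0$, truncated to $[-1,1]$, and set it to zero if $\hat M$ is singular. Define $\hat m^-$ in the same way after changing the sign of the running variable. Then $\hat m^+-\hat m^-$ uses $2|\Lambda|$ sums. When $\Lambda'=\Lambda$, this is local least squares. Otherwise the $L_a$ act as instruments.

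For an integer $p\ge0$, put

$$
N_p=\max\left\{1,\;2\binom{p-1+d}{d}\right\}.
$$

**Theorem 1.** *Under Assumption 1, $R_n(N_p)\le Cn^{-2\alpha/(2\alpha+d)}$, where $\alpha=\min\{\beta,\gamma+p\}$.*

*Proof.* The case $\alpha=0$ is trivial. We may assume $p\le\lceil\beta\rceil$, since a larger $p$ does not change $\alpha$. Let all bandwidths equal $h=n^{-1/(2\alpha+d)}$, and take $\Lambda'=\{a:|a|<\alpha\}$.

Suppose $p\ge1$, and take $\Lambda=\{a:|a|<p\}\subset\Lambda'$. If $\gamma=0$, the two sets coincide. Let $q$ be the Taylor polynomial of $m^+$ at zero of degree $p-1$. Then $m^+-q$ is a polynomial with terms of degree at least $p$, plus $O(|x|^\beta)$. Also, $f$ is a polynomial plus $O(|x|^\gamma)$. Thus

$$
(m^+-q)f=\sum_{p\le|b|<\alpha}c_bx^b+O(|x|^\alpha),
$$

uniformly in $m$ and $f$. By (3), the displayed sum is annihilated by each $L_a$, $a\in\Lambda$. Lemma 1 bounds the MSE on each side by $C(h^{2\alpha}+(nh^d)^{-1})$, as required.

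Suppose $p=0$, and take $\Lambda=\{0\}$. Let $T_0^\pm$ be the statistics (4) for the two sides. Their difference is a single weighted sum. By (3),

$$
E(T_0^+-T_0^-)=J(m)f(0)+O(h^\alpha),\qquad E\hat M_{00}=f(0)+O(h^\alpha).
$$

Both variances are $O((nh^d)^{-1})$. Since $f(0)\ge1/2$ and $|J(m)|\le2$, the estimator $(T_0^+-T_0^-)/\max\{\hat M_{00},1/2\}$ has the required MSE. □

### 2.2 The exact rate with one regressor

All our lower bounds use Lemma 2. Given $n$ and $\phi$, it provides a subspace $V\subset L^2(\lambda)$ of dimension at most $N$, with orthogonal projector $\Pi_V$, that has the following property. Whenever

$$
\|m^\pm\|_{C^\beta}\le1,\qquad\|g\|_{C^\gamma}\le\tfrac15,\qquad\|\Pi_V(m(1+g))\|_2\le n^{-1/2}, \tag{5}
$$

every estimator (2) with weights $\phi$ has worst-case MSE at least $cJ(m)^2$. The unfavorable density is proportional to $1+g$.

We fix two smooth functions with values in $[0,1]$. The first, $\chi_0$, is zero on $[-1,1]$ and one outside $[-2,2]$. The second, $u_0$, is supported in the unit ball of $\mathbb R^d$ and has $u_0(0)=1$. By the mean value theorem, for $0<\rho\le1$,

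$$
|\partial^ag|\le A\rho^{-|a|}\ \text{ for all }|a|\le\lceil s\rceil\quad\Longrightarrow\quad\|g\|_{C^s}\le CA\rho^{-s}. \tag{6}
$$

For small $\varepsilon>0$, put $H=C_0\varepsilon^{1/\beta}$ and $u(x)=u_0(x/H)$, with $C_0$ so large that $\|\varepsilon u\|_{C^\beta}\le1/2$. The choice $m=(\varepsilon u,0)$, $g=0$ satisfies (5) if $\varepsilon^2H^d\le1/n$. This recovers the classical bound

$$
R_n(N)\ge cn^{-2\beta/(2\beta+d)}. \tag{7}
$$

**Theorem 2.** *Let $d=1$. Under Assumption 1, for every $N\ge1$,*

$$
R_n(N)\asymp n^{-2\alpha/(2\alpha+1)},\qquad\alpha=\min\{\beta,\ \gamma+\lfloor N/2\rfloor\}.
$$

*Proof.* Put $k=\lfloor N/2\rfloor$. The upper bound is Theorem 1 with $p=k$. For the lower bound, let

$$
h=n^{-1/(2(k+\gamma)+1)},\qquad\varepsilon=\eta h^{k+\gamma},
$$

where $\eta\le1/4$ is a small constant. In view of (7), it suffices to satisfy (5) with $|J(m)|\ge\varepsilon/2$.

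The pairs of polynomials of degree at most $k$ form a space of dimension $2k+2>N$. Some nonzero pair $P=(P^+,P^-)$ is therefore orthogonal to $V$. After scaling, and exchanging the roles of the sides if necessary, $\|P^-\|_{C^\beta}\le\|P^+\|_{C^\beta}=1/2$. If $|J(P)|\ge\varepsilon/2$, take $m=P$ and $g=0$. Otherwise put $Q=P^++\varepsilon$ and $m=(Q,P^-)$. Then $|J(m)|\ge\varepsilon/2$ and $1/4\le\|Q\|_{C^\beta}\le3/4$.

Write $Q(x)=b\prod_{j=1}^l(x-z_j)$, with $l\le k$ and $z_j\in\mathbb C$. The lower bound on its norm gives $|b|\prod_j\max\{1,|z_j|\}\ge c$. Let $Z$ consist of zero and the real parts of the $z_j$. Define

$$
\chi(x)=\prod_{\zeta\in Z}\chi_0\Big(\frac{x-\zeta}{h}\Big),\qquad g(x)=-\frac{\varepsilon\chi(x)}{Q(x)}1_{\{x\ge0\}},
$$

with $g=0$ where $\chi=0$. The function $g$ is smooth on $[-1,1]$, including at the cutoff.

If $|x|\le1$ and $\operatorname{dist}(x,Z)\ge h$, then $|x-z_j|\ge(h/2)\max\{1,|z_j|\}$ for every $j$. Hence $|Q(x)|\ge ch^k$. Differentiating the product of the factors $(x-z_j)^{-1}$ gives $|(1/Q)^{(i)}(x)|\le C_ih^{-k-i}$. By Leibniz's rule and (6),

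$$
\|g\|_{C^\gamma}\le C\varepsilon h^{-k-\gamma}=C\eta.
$$

Finally, $m(1+g)=P+\varepsilon(1-\chi)1_{\{x\ge0\}}$. Since $\Pi_VP=0$,

$$
\|\Pi_V(m(1+g))\|_2^2\le\varepsilon^2\lambda(\chi\ne1)\le2(k+1)\varepsilon^2h=2(k+1)\eta^2/n.
$$

Thus (5) holds for small $\eta$. □

**Remark 1.** The last construction uses only piecewise polynomials of degree at most $k$. With one sum, the worst-case MSE is therefore at least $cn^{-2\gamma/(2\gamma+1)}$ even if the regression is known to be constant on each side.

### 2.3 A comparison of reflection and local linear estimators

Estimator (1) has $N=1$, as does its infeasible version with the true density. Using a separate denominator on each side gives $N=2$. The LL estimator has $N=4$.

**Corollary 1.** *Under Assumption 1 with $d=1$ and $\beta=2$, the order of $R_n(N)$ is as follows.*

| Density | $N=1$ | $N=2,3$ | $N\ge4$ |
|---|---|---|---|
| continuous ($\gamma=0$) | $1$ | $n^{-2/3}$ | $n^{-4/5}$ |
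| Lipschitz ($\gamma=1$) | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $\gamma\ge2$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |

*One sum permits the rate $n^{-4/5}$ if and only if $\gamma\ge2$. Two or three sums permit it if and only if $\gamma\ge1$.*

The case $p=0$ of Theorem 1 uses only the boundedness, compact support and moments of $L_0$. Let $K$ be bounded, symmetric and compactly supported, with integral one, and let $s\ge1$. On the positive half-line, the bracketed kernel in (1) then has integral one and first moment zero. With its denominator bounded below as in that proof, Xie's estimator therefore attains the column $N=1$. For this rate, the four derivatives assumed of $f$ can be reduced to two, and no further.

**Remark 2.** These are worst-case statements, and the unfavorable density changes with $n$. They do not contradict consistency at a fixed continuous density. They also do not cover weights chosen from the data, such as those obtained from a random bandwidth or by dividing each summand by $\hat f(X_i)$.

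## 3 Estimators for a jump with several regressors

For $d\ge2$, $J(m)$ is the treatment effect at a given value of $d-1$ covariates, or at a given point of a flat treatment boundary.

### 3.1 The number of sums needed for the optimal rate

**Theorem 3.** *Suppose Assumption 1 holds, and let $p=\max\{0,\lceil\beta-\gamma\rceil\}$. If $N\ge N_p$, then $R_n(N)\asymp n^{-2\beta/(2\beta+d)}$. If $1\le N<N_p$, then $R_n(N)\ge cn^{-2\beta/(2\beta+d)+\delta}$ for some $\delta>0$.*

*Proof.* The first claim follows from Theorem 1 and (7). In the second case $p\ge1$, and $l=p-1$ satisfies $l<\beta-\gamma$. The pairs of polynomials of degree at most $l$ form a space of dimension $N_p>N$. As before, we may choose such a pair $P\perp V$ with $\|P^-\|_{C^\beta}\le\|P^+\|_{C^\beta}=1/2$. Let $\varepsilon$ be small. If $|J(P)|\ge\varepsilon/2$, take $m=P$ and $g=0$. Otherwise take $m=(P^++\varepsilon u,P^-)$, so that again $|J(m)|\ge\varepsilon/2$, and construct $g$ as follows.

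Write $P^+(Hy)=\sigma\tilde P(y)$, where $\sigma>0$ and the largest coefficient of $\tilde P$ has modulus one. Then $\sigma\ge cH^l$. Fix $\tau>0$ with $\tau(1+\gamma)<\beta-\gamma-l$, and put $\rho=H^\tau$. For small $\varepsilon$ we have $\varepsilon/\sigma\le CH^{\beta-l}\le\rho/2$. Define

$$
\chi(y)=\chi_0\Big(\frac{y_1}{\rho}\Big)\chi_0\Big(\frac{\tilde P(y)}{\rho}\Big),\qquad g(Hy)=-\frac{(\varepsilon/\sigma)u_0(y)\chi(y)}{\tilde P(y)+(\varepsilon/\sigma)u_0(y)}1_{\{y_1\ge0\}},
$$

with $g=0$ where the numerator vanishes. On the support of $u_0\chi$, the denominator has modulus at least $\rho/2$ and bounded derivatives. Hence $g$ is smooth, and (6) gives

$$
\|g\|_{C^\gamma}\le C\frac{\varepsilon}{\sigma\rho}(\rho H)^{-\gamma}\le CH^{\beta-\gamma-l-\tau(1+\gamma)}\to0.
$$

A polynomial of degree at most $p$ whose largest coefficient has modulus one is at most $t$ in modulus on a subset of the unit ball of volume at most $Ct^{1/p}$ (Carbery and Wright, 2001). Since $m(1+g)=P+\varepsilon u\,(1-\chi(x/H))1_{\{x_1\ge0\}}$, it follows that

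$$
\|\Pi_V(m(1+g))\|_2^2\le C\varepsilon^2H^{d+\tau/p}.
$$

So (5) holds with $\varepsilon=cn^{-\beta/(2\beta+d+\tau/p)}$, which proves the claim. □

When $\gamma=0$, $N_p$ is twice the number of monomials of degree less than $\beta$. Local polynomial regression then attains the optimal rate with the fewest possible sums.

### 3.2 The best rate under a continuous density

With fewer sums, one can fit only some monomials and shorten the window in the directions of those omitted. For an integer $k\ge1$, define

$$
\nu=\min\Big\{t_1+\dots+t_d:\ t_j\ge1/\beta\text{ for all }j,\quad\#\{a\in\mathbb N_0^d:a\cdot t<1\}\le k\Big\}. \tag{8}
$$

The minimum exists because the constraint set is nonempty and closed. The next theorem shows that no other weights, including those supported on curved or disconnected sets, give a better exponent.

**Theorem 4.** *Suppose Assumption 1 holds with $\gamma=0$. Let $N\ge2$ and $k=\lfloor N/2\rfloor$. For every $\delta>0$,*

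$$
c_\delta\,n^{-2/(2+\nu)-\delta}\le R_n(N)\le Cn^{-2/(2+\nu)}.
$$

*Proof.* For the upper bound, let $t$ attain (8). Take $h_j=\varepsilon^{t_j}$ and $\Lambda=\Lambda'=\{a:a\cdot t<1\}$. Every $a\in\Lambda$ has $|a|<\beta$. Let $q$ consist of the Taylor terms of $m^+$ indexed by $\Lambda$. On $\prod_j[0,h_j]$, the other Taylor terms and the remainder are $O(\varepsilon)$. Lemma 1 bounds the MSE by $C(\varepsilon^2+(n\varepsilon^\nu)^{-1})$, and we take $\varepsilon=n^{-1/(2+\nu)}$.

For the lower bound, let $\mathcal P$ be the space of real polynomials of degree at most $k+\lceil\beta\rceil$, with the monomials as an orthonormal basis. For a subspace $U\subset\mathcal P$ with orthonormal basis $\{p_j\}$, put

$$
G_U(z)=\Big(\sum_j|p_j(z)|^2\Big)^{1/2}. \tag{9}
$$

*Step 1: a random undetected regression.* Let $W\subset\mathcal P^2$ consist of the pairs that, as functions on $\mathcal X$, are orthogonal to $V$. Let $\Pi_W$ be the orthogonal projector of $\mathcal P^2$ onto $W$. Since $I-\Pi_W$ has trace at most $N$, one of its two diagonal blocks has trace at most $k+1/2$. By symmetry, suppose it is the first, and write it as $I-\Sigma$, where $0\preceq\Sigma\preceq I$. At most $k$ eigenvalues of $I-\Sigma$ exceed $(k+1/2)/(k+1)$. Therefore $\Sigma\succeq\Pi_U/(2k+2)$ for some subspace $U\subset\mathcal P$ of codimension $k$.

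Let $P$ be centered Gaussian on $W$ with covariance $\sigma^2\Pi_W$. Choose the constant $\sigma$ so small that, with probability at least $7/8$, both $\|P^\pm\|_{C^\beta}\le1/2$. By the choice of $U$,

$$
\operatorname{Var}P^+(x)\ge\frac{\sigma^2G_U(x)^2}{2k+2}. \tag{10}
$$

Put $m=(P^++\varepsilon u,P^-)$. With probability at least $1/2$, $J(m)\ge\varepsilon$.

*Step 2: choosing a realization.* For a constant $A$, split the half-ball $\{|x|\le H,\ x_1\ge0\}$ into the set $B$ where $G_U\le A\varepsilon$ and the remainder $\Omega$. Consider the restrictions of $V$ to $\Omega$ as a subspace of $L^1(\Omega,\lambda)$. By Auerbach's lemma, it has a basis $\{v_j\}$ of unit vectors whose coordinate functionals have norm one. Thus $\zeta=\sum_j|v_j|$ satisfies

$$
\int_\Omega\zeta\,d\lambda\le N,\qquad|v|\le\zeta\int_\Omega|v|\,d\lambda\quad\text{a.e. on }\Omega,\text{ for all }v\in V. \tag{11}
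$$

Let $Z=\{x\in\Omega:|m(x)|<10\varepsilon\}$. By (10), each point of $\Omega$ belongs to $Z$ with probability at most $C/A$. By Fubini's theorem and Markov's inequality, we can fix $A$ so that $\int_Z\zeta\,d\lambda\le1/2$ with probability at least $7/8$. This event and the two events of Step 1 occur together with positive probability. Fix such a realization.

*Step 3: choosing the density.* By (11), every $v\in V$ satisfies

$$
\int_\Omega|mv|\,d\lambda\ge10\varepsilon\int_{\Omega\setminus Z}|v|\,d\lambda\ge5\varepsilon\int_\Omega|v|\,d\lambda.
$$

The functional $mv\mapsto-\varepsilon\int_\Omega uv\,d\lambda$ is therefore well defined on a subspace of $L^1(\Omega,\lambda)$, with norm at most $1/5$. By the Hahn-Banach theorem, it is represented by a function $g_0$ with $|g_0|\le1/5$. Set $g_0=0$ off $\Omega$. Since $P\perp V$,

$$
\int v\,m(1+g_0)\,d\lambda=\varepsilon\int_Buv\,d\lambda\qquad\text{for all }v\in V.
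$$

By Lemma 3, for any $0<\nu'<\nu$,

$$
\|\Pi_V(m(1+g_0))\|_2^2\le\varepsilon^2\lambda(B)\le C\varepsilon^{2+\nu'}.
$$

This is at most $1/(4n)$ for $\varepsilon=cn^{-1/(2+\nu')}$. Choose a continuous $g$ with $|g|\le1/5$ and $\|g-g_0\|_2\le n^{-1/2}/2$. Then (5) holds, so $R_n(N)\ge c\varepsilon^2$. Taking $\nu'$ close to $\nu$ completes the proof. □

**Corollary 2.** *In the setting of Theorem 4 with $\beta=2$, we have $\nu=d-\frac12\min\{k-1,d\}$.*

*Proof.* Each $j$ with $t_j<1$ adds a unit vector to the set counted in (8), which already contains the origin. So at most $k-1$ coordinates are below one, and each is at least $1/2$. Setting $\min\{k-1,d\}$ coordinates to $1/2$ and the rest to one is feasible. □

Thus, for $\beta=2$, the exponent improves with every pair of sums until all $2(d+1)$ sums of the LL estimator are present.

**Remark 3.** Theorem 4 is false in general with $\delta=0$. Take $d=2$, $\beta=3$ and $N=8$. If $t_1+t_2<1$, the set in (8) contains the four points of $\{0,1\}^2$ and one of $(2,0)$ and $(0,2)$. Since $t=(1/2,1/2)$ is feasible, $\nu=1$. Nevertheless,

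$$
R_n(8)\le C(n\log n)^{-2/3}.
$$

To see this, put $\varepsilon=(n\log n)^{-1/3}$. Let $B$ be the union of the boxes $[0,\varepsilon/r]\times(r/2,r]$, where $r$ ranges over the powers of two in $[\varepsilon^{1/2},\varepsilon^{1/3}]$. There are $L\asymp\log n$ disjoint boxes, each of area $\varepsilon/2$. Regress $Y$ on $1,x_1,x_2,x_2^2$ using the observations in $B$.

Rescaling the axes maps each box onto $[0,1]\times(1/2,1]$ and preserves the span of the regressors. Apply Bernstein's inequality to the rescaled Gram matrix of each box. Outside an event of probability $CLe^{-cn\varepsilon}$, these matrices are nonsingular, $B$ contains at most $Cn\varepsilon L$ observations, and

$$
\sum_{X_i\in B}q(X_i)^2\ge cn\varepsilon L\,q(0)^2
$$

for every $q$ in the span. The weights $l_i$ of the fitted intercept then satisfy $\sum l_i^2\le C/(n\varepsilon L)$ and $\sum|l_i|\le C$. The omitted Taylor terms are $O(\varepsilon)$ on $B$. After truncation to $[-1,1]$, the MSE is $O(\varepsilon^2+(n\varepsilon L)^{-1})=O(\varepsilon^2)$. The other side is identical.

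## 4 Conclusions

We have shown that the rate attainable by an RD estimator with fixed weights is limited by the number of weighted sums of the outcomes that it uses. Under Assumption 1 with one regressor, generalized reflection matches the local linear rate only if the density has smoothness at least two across the cutoff. Under continuity alone, no estimator of the form (2) attains the optimal rate with fewer sums than local polynomial regression.

Two questions remain open. For $d\ge2$ and $\gamma>0$, Theorem 3 gives the number of sums needed for the optimal rate, but not the best exponent below that number. It would also be useful to know what is gained by choosing a few parameters of the weights, such as the $w_j$ in (1), from the observed regressors.

## A Supporting lemmas

**Lemma 1.** *Suppose Assumption 1 holds and fix $\Lambda\subset\Lambda'$. Suppose that either $\Lambda'=\Lambda$, or $\gamma>0$ and $\max_jh_j$ is sufficiently small. Let $q=\sum_{a\in\Lambda}q_ax^a$ satisfy $q(0)=m^+(0)$ and $|m^+-q|\le C$ on $\prod_j[0,h_j]$. Then*

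$$
E(\hat m^+-m^+(0))^2\le\frac{C}{n\bar h}+C\max_{a\in\Lambda}\Big(\int L_a(y)\,[(m^+-q)f](hy)\,dy\Big)^2.
$$

*Proof.* Put $M=E\hat M$. If $\Lambda'=\Lambda$, then $M=\Gamma_1^{-1}\Gamma_f$, where $\Gamma_f$ is the Gram matrix of the monomials on $[0,1]^d$ with weight $f(hy)$, and $\Gamma_f\succeq\Gamma_1/2$. In the other case, $M-f(0)I\to0$ uniformly as $h\to0$. In both cases $\|M^{-1}\|\le C$. Since $E\|\hat M-M\|^2\le C/(n\bar h)$, Chebyshev's inequality gives $\|\hat M^{-1}\|\le C$ outside an event of probability $C/(n\bar h)$. On that exceptional event the error is at most two.

Let $\theta_a=q_ah^a$. Then $\hat M^{-1}T-\theta=\hat M^{-1}(T-\hat M\theta)$, and

$$
(T-\hat M\theta)_a=\frac{2^d}{n\bar h}\sum_iL_a(X_i/h)\big(Y_i-q(X_i)\big).
$$

The mean of this expression is the integral in the statement, and its variance is at most $C/(n\bar h)$. Truncation does not increase the error. □

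The weights $\phi$ need not be integrable. The next proof normalizes them with an M-functional of scatter, in the sense of Maronna (1976) and Kent and Tyler (1991).

**Lemma 2.** *For every $n$ and Borel $\phi:\mathcal X\to\mathbb R^N$, there is a space $V$ of bounded functions, of dimension at most $N$, with the following property. If (5) holds, then every estimator (2) with weights $\phi$ has worst-case MSE at least $cJ(m)^2$, where $c>0$ depends only on $N$.*

*Proof.* Put $\kappa=256N$. Functions that agree $\lambda$-almost everywhere are identified.

*Step 1: removing a small set.* Choose a set $S$ with $\lambda(S)\le1/n$ outside which $\phi$ is bounded. If the span of the components of $\phi1_{S^c}$ contains a nonzero $v$ with $\lambda(v\ne0)\le2\kappa N/n$, add $\{v\ne0\}$ to $S$. This lowers the dimension of the span, so the procedure stops after at most $N$ steps, with $n\lambda(S)\le1+2\kappa N^2$.

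Let the components of $b:\mathcal X\to\mathbb R^r$, $r\le N$, be a basis of the final span. If $r=0$, take $V=\{0\}$ and omit all terms involving $b$ below. Otherwise $\lambda(\theta'b\ne0)>2\kappa N/n$ for every unit vector $\theta$. Since $b$ is bounded and the sphere is compact, there is a $\delta>0$ such that $\lambda(|\theta'b|>\delta)>2\kappa N/n$ for all such $\theta$.

*Step 2: normalizing.* For a positive definite matrix $A$ with eigenvalues $a_j$, put

$$
F(A)=n\int\log(1+b'Ab)\,d\lambda-\kappa\log\det A.
$$

Applying Step 1 to a leading eigenvector gives

$$
F(A)\ge\kappa\sum_{j=1}^r\big[2\log(1+\delta^2a_j)-\log a_j\big].
$$

This tends to infinity if any eigenvalue tends to zero or infinity, so $F$ has a minimizer $A$. Put $\tilde b=A^{1/2}b$ and $\omega=(1+|\tilde b|^2)^{-1}$. The first order condition and its trace give

$$
n\int\omega\,\tilde b\tilde b'\,d\lambda=\kappa I,\qquad n\int(1-\omega)\,d\lambda\le\kappa N. \tag{12}
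$$

Let $V$ be spanned by the components of $\psi=\omega\tilde b$. Note that $|\psi|^2\le1-\omega$.

*Step 3: controlling the sample.* Assume (5), and let $f=(1+g)/\int(1+g)\,d\lambda$. Then $\|f-1\|_{C^\gamma}\le(2/5)/(4/5)=1/2$. Let a subscript $i$ denote evaluation at $X_i$. Each of the following holds with probability at least $7/8$, for a $C$ depending only on $N$:

$$
\sum_i\omega_i\tilde b_i\tilde b_i'\succeq\frac\kappa4I,\qquad\sum_i\big(1_S(X_i)+1-\omega_i\big)\le C,\qquad\Big|\sum_im_i\psi_i\Big|\le C. \tag{13}
$$

Indeed, by (12), the first sum has mean at least $\kappa I/2$, and its expected squared Frobenius distance from its mean is at most $2\kappa N$. Chebyshev's inequality bounds the failure probability by $32N/\kappa=1/8$. The second bound follows from Markov's inequality. The third sum has total variance at most $2\kappa N$, and its mean has length at most $n\|\psi\|_2\|\Pi_V(mf)\|_2\le\frac54\sqrt{\kappa N}$.

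When (13) holds, the identity $\tilde b=\psi+(1-\omega)\tilde b$ gives, for every $\theta$,

$$
\Big|\sum_im_i\theta'\tilde b_i\Big|\le C|\theta|+\Big(\sum_i(1-\omega_i)\Big)^{1/2}\Big(\sum_i(\theta'\tilde b_i)^2\Big)^{1/2}\le C\Big(\sum_i(\theta'\tilde b_i)^2\Big)^{1/2}.
$$

For any linear combination $v$ of the components of $\phi$, the function $v1_{S^c}$ equals some $\theta'\tilde b$. At most $C$ observations lie in $S$. Consequently $|\sum_im_iv_i|\le C(\sum_iv_i^2)^{1/2}$. That is, the projection of $(m_1,\dots,m_n)$ onto the column space of the matrix with rows $\phi(X_i)'$ has length at most $C$.

*Step 4: testing.* Compare the models $(m,f)$ and $(0,f)$. Given the regressors, $\sum_i\phi(X_i)Y_i$ is a function of the projection of $(Y_1,\dots,Y_n)$ onto that column space. This projection is Gaussian with identity covariance on the space. When (13) holds, its means under the two models are at most $C$ apart. Any test based on the arguments of $\Psi$ thus has error probabilities summing to at least $\frac58\cdot2\Phi(-C/2)$, where $\Phi$ is the standard normal distribution function. Apply this to the test that selects whichever of $0$ and $J(m)$ is closer to $\hat J$. An error of this test entails an estimation error of at least $|J(m)|/2$. □

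The last lemma uses two published results.

**(DK)** (Demailly and Kollár, 2001, Theorem 0.2.) For a locally integrable plurisubharmonic function $\varphi$ on $\mathbb C^d$, let $c_0(\varphi)$ be the supremum of the $s\ge0$ for which $e^{-2s\varphi}$ is integrable near zero. The map $c_0$ is lower semicontinuous under $L^1_{\rm loc}$ convergence. If $s<c_0(\varphi)$ and plurisubharmonic functions $\varphi_j$ converge to $\varphi$ in $L^1_{\rm loc}$, then $e^{-2s\varphi_j}\to e^{-2s\varphi}$ in $L^1$ on some neighborhood of zero.

**(YG)** (Yomdin, 1987; Gromov, 1987; see Burguet, 2008, for a full proof.) Let $B\subset[-1,1]^d$ be a compact set of positive volume, defined by a bounded number of polynomial inequalities of bounded degree, and let $r\ge1$. Up to a null set, $B$ is covered by the images of at most $C$ maps $\Theta:(0,1)^d\to B$ of class $C^r$, whose derivatives up to order $r$ are bounded by $C$. The constant depends only on $d$, $r$ and the bounds on the number and degree of the inequalities.

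**Lemma 3.** *Let $k\ge1$, and let $\nu$, $\mathcal P$ and $G_U$ be as in Section 3.2. For each $0<\nu'<\nu$, there is a $C$ such that*

$$
\lambda\{x\in\mathcal X:\ G_U(x)\le\varepsilon,\ |x|^\beta\le\varepsilon\}\le C\varepsilon^{\nu'}
$$

*for every $\varepsilon>0$ and every subspace $U\subset\mathcal P$ of codimension $k$.*

*Proof.* The function $\varphi_U(z)=\max\{\log G_U(z),\beta\log|z|\}$ is plurisubharmonic on $\mathbb C^d$. By dominated convergence, $U\mapsto\varphi_U$ is continuous from the compact Grassmannian of such subspaces into $L^1_{\rm loc}$.

*Step 1: monomial subspaces.* Suppose $U$ is spanned by all but $k$ of the monomials in $\mathcal P$. Take $z$ with $0<|z_j|<1$ for all $j$, and put $L=-\varphi_U(z)$. If $L>0$, write $|z_j|=e^{-Lt_j}$. Then $t_j\ge1/\beta$. If $a\cdot t<1$, then $|a|<\beta$ and $|z^a|>e^{-L}\ge G_U(z)$, so $x^a$ is one of the $k$ omitted monomials. Thus $t$ is feasible in (8), and

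$$
\prod_j|z_j|\le e^{-\nu L}.
$$

This inequality is trivial if $L\le0$. Hence $e^{-2s\varphi_U}\le\prod_j|z_j|^{-2s/\nu}$, which is integrable near zero for $s<\nu$. So $c_0(\varphi_U)\ge\nu$.

*Step 2: general subspaces.* Choose $w\in(0,\infty)^d$ so that the weights $a\cdot w$ of the monomials in $\mathcal P$ are distinct. By Gaussian elimination, $U$ has a basis whose elements have distinct monomials of lowest weight. Let $U_0$ be the span of those monomials, and put

$$
U_\tau=\{p(\tau^{w_1}x_1,\dots,\tau^{w_d}x_d):p\in U\}.
$$

Then $U_\tau\to U_0$ as $\tau\downarrow0$. For fixed $\tau>0$, the functions $\varphi_{U_\tau}(z)$ and $\varphi_U(\tau^{w_1}z_1,\dots,\tau^{w_d}z_d)$ differ by a bounded function. Therefore $c_0(\varphi_{U_\tau})=c_0(\varphi_U)$. By (DK) and Step 1, $c_0(\varphi_U)\ge c_0(\varphi_{U_0})\ge\nu$.

Fix $s\in(\nu',\nu)$. Away from zero we have $e^{-2s\varphi_U}\le|z|^{-2s\beta}$. Near zero, (DK) applies along any convergent sequence of subspaces. By compactness, $\sup_U\int_{|z|\le1}e^{-2s\varphi_U}<\infty$. Markov's inequality now gives, uniformly in $U$,

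$$
\operatorname{vol}_{2d}\{z\in\mathbb C^d:\ G_U(z)\le\varepsilon,\ |z|^\beta\le\varepsilon\}\le C\varepsilon^{2s},\qquad0<\varepsilon\le1. \tag{14}
$$

*Step 3: from complex to real volume.* Let $B$ be the set in the statement. We may assume that $\varepsilon$ is small and $\lambda(B)>0$. Put $\eta=(s-\nu')/d$ and $\rho=\varepsilon^\eta<1/2$. Fix an integer $r\ge2$ with $r\eta\ge\max\{1,1/\beta\}$. The set $B$ is defined in $\mathcal X$ by $G_U^2\le\varepsilon^2$ and $|x|^2\le\varepsilon^{2/\beta}$, so (YG) applies uniformly in $U$ and $\varepsilon$. By the area formula, one of its maps $\Theta$ satisfies $|\det D\Theta(y_0)|\ge c\lambda(B)$ at some point $y_0$.

Choose a product $\Delta$ of intervals $[0,1]$ or $[-1,0]$ such that $y_0+\rho\Delta\subset(0,1)^d$. Let $q$ be the Taylor polynomial of degree $r-1$ at zero of $y\mapsto\Theta(y_0+\rho y)$. On $\Delta$, it is within $C\rho^r\le C\min\{\varepsilon,\varepsilon^{1/\beta}\}$ of a point of $B$. The polynomials $p_j$ in (9) are uniformly Lipschitz on bounded sets. Hence, on $\Delta$,

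$$
|q|\le C\varepsilon^{1/\beta},\qquad|p_j\circ q|\le C\varepsilon.
$$

These polynomials have bounded degree. By equivalence of norms, the same bounds hold on the complex unit polydisc $\mathbb D^d$, with a larger $C$. By (14), $\operatorname{vol}_{2d}q(\mathbb D^d)\le C\varepsilon^{2s}$.

By Bézout's theorem, a point has at most $(r-1)^d$ preimages under $q$ at which $\det Dq\ne0$. The area formula and the submean inequality for $|\det Dq|^2$ give

$$
(r-1)^d\operatorname{vol}_{2d}q(\mathbb D^d)\ge\int_{\mathbb D^d}|\det Dq|^2\ge\pi^d|\det Dq(0)|^2\ge c\rho^{2d}\lambda(B)^2.
$$

Therefore $\lambda(B)\le C\varepsilon^{s-d\eta}=C\varepsilon^{\nu'}$. □
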